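\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{informaltheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Mbar}{\overline{M}}

\title{Reducing Revenue to Approximate Welfare Maximization:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Daskalakis and Weinberg~\cite{CDW13a} showed that, for independent additive
bidders with finitely many types in $[0,1]^n$ and arbitrary feasibility constraints,
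an $\alpha$-approximation algorithm for welfare (valid for weights of both signs)
yields in polynomial time an $\epsilon$-Bayesian incentive compatible mechanism with
revenue at least $\alpha(\opt-\epsilon)$. Their proof nests two runs of the ellipsoid
algorithm over non-convex regions. We give an elementary proof of the same theorem.
Our mechanism keeps one counter for each possible lie, updates the counters in a random
number of simulated auctions, and then holds the real auction with virtual values read
off the counters. The revenue and incentive guarantees both follow from one bound on the
expected squared norm of the counters. No linear program is solved, and the theorem
needs no concentration inequality. In addition, the construction has no failure
probability and the mechanism is ex-post individually rational.
\end{abstract}

\section{Introduction}\label{sec:intro}

A seller has $n$ items, $m$ bidders, and a prior distribution over each bidder's values.
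Which auction maximizes her expected revenue? For a single item,
Myerson~\cite{Myerson81} showed that she should convert the bids into virtual values and
then maximize virtual welfare. With several items, and with a family $\F$ restricting
which allocations she may choose, the question becomes the following computational
problem, which we name as in~\cite{CDW13a}.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Multi-Dimensional Mechanism Design Problem (MDMDP):} There are $m$ additive
bidders, whose value vectors are drawn independently from given distributions
$\D_1,\ldots,\D_m$. Among the Bayesian incentive compatible (BIC) and individually
rational (IR) mechanisms that always choose an allocation in $\F$, find one whose
expected revenue is the largest possible. Call this revenue $\opt$.
\end{minipage}}
\medskip

Cai, Daskalakis and Weinberg reduced MDMDP, up to small additive errors, first to exact
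welfare maximization over $\F$~\cite{CDW12} and then to approximate welfare
maximization~\cite{CDW13a}. This paper gives a short proof of the second, more general,
reduction. To state it we need one of their definitions.

\begin{definition}[\cite{CDW13a}]\label{def:virtual}
Let $A$ be an algorithm that maps $m$ value vectors to an allocation in $\F$, and let
$f_i$ map the types of bidder $i$ to $\mathbb{R}^n$. The rule that answers the reports
$(t_1,\ldots,t_m)$ with $A(f_1(t_1),\ldots,f_m(t_m))$ is a \emph{virtual implementation}
of $A$.
\end{definition}

The formal version of the next statement is Theorem~\ref{thm:main}.

\begin{informaltheorem}
Suppose that each $\D_i$ has finite support in $[0,1]^n$, and that $A$ is a possibly
randomized $\alpha$-approximation algorithm for welfare over $\F$, on inputs of either
sign. From black-box access to $A$ we obtain an $\epsilon$-BIC, ex-post IR mechanism with
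expected revenue at least $\alpha(\opt-\epsilon)$. It runs in time polynomial in
$1/\epsilon$, the total description length of $\D_1,\ldots,\D_m$, and the runtime of $A$.
It allocates by a randomly chosen virtual implementation of $A$.\footnote{If $A$ is
randomized and $\alpha\le\epsilon/(2mn)$, the last sentence refers to the best of
polynomially many runs of $A$. In~\cite{CDW13a} this substitution is made for every
randomized $A$.}
\end{informaltheorem}

The hypothesis about negative inputs is also that of~\cite{CDW13a}. Our subject is the
main theorem of that paper. We do not treat its extensions to item-symmetric settings or
to budgets.

\subsection{Approach and Techniques.}\label{sec:techniques}

The proof in~\cite{CDW13a} first finds a good interim allocation rule and then finds a
mechanism that implements it. The prior is replaced by a sampled proxy. An inner ellipsoid
algorithm turns $A$ into a ``weird'' separation oracle, which may accept a non-convex set.
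An outer ellipsoid algorithm, inside a binary search, optimizes revenue against this
oracle. The solution is decomposed into virtual implementations, and a union bound over
all possible queries carries the guarantees back to the true prior.

We never search for an interim rule, so we never have to test or implement one. Every
object in our proof is already a feasible auction. There are three steps.

First, attach a multiplier to each incentive constraint, and confine each payment to the
interval between zero and the bidder's reported value for what she receives. The
Lagrangian is linear in the payments, so each should sit at an end of its interval. What
remains is a virtual welfare, and $A$ approximates it. So \emph{every} nonnegative vector
of multipliers gives an explicit auction with Lagrangian value at least $\alpha\opt$
(Section~\ref{sec:auction}).

Second, treat the multipliers as counters. Simulate the current auction once for each
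type, and move each counter in proportion to the observed gain from the corresponding lie.
Expanding a square bounds the expected squared norm of the counters. Because this quantity
is nonnegative, the average auction has high revenue. Because it is small, no lie gains
much on average (Section~\ref{sec:revenue}).

Third, make the simulation part of the mechanism's internal randomness. Revenue and
Bayesian incentives are defined as expectations over that randomness. Unbiased samples are
therefore enough, and nothing has to be estimated accurately.

\subsection{Related Work}\label{sec:related}

\subsubsection{Black-Box Reductions for Revenue.}
The reduction of~\cite{CDW13a} was extended to other valuations and objectives
in~\cite{CDW13b,DW15}, again by means of weird separation oracles. Cai, Oikonomou, Velegkas
and Zhao~\cite{COVZ21} start from the $\epsilon$-BIC mechanism that the reduction produces
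and make it exactly BIC.

The closest work to ours, and the simplest alternative to~\cite{CDW13a} that we know, is
by Bhalgat, Gollapudi and Munagala~\cite{BGM13}. They apply multiplicative weights to the
equations linking interim and ex-post variables, and they point out that this accommodates
approximation algorithms. Two features of our mechanism are already present in theirs: it
runs the auction of a uniformly random round, and the sign of a dual quantity decides
whether a bidder pays nothing or as much as she can~\cite[Section~4.1]{BGM13}. However,
each of their rounds solves a linear program containing the incentive constraints and a
revenue target, and estimates interim rules using concentration and union bounds. Their
runtime is also polynomial in the reciprocal of the smallest type probability, which can
be exponential in the input length. We dualize the incentive constraints instead. This
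removes the linear program and the target, and our third step removes the estimation. Rare
types cost us nothing because we sample conditionally on each type, as is done for the
proxy distribution in~\cite{CDW12}.

\subsubsection{Lagrangian Duality in Mechanism Design.}
Our Lagrangian is that of Cai, Devanur and Weinberg~\cite{CDW16}, without multipliers for
the IR constraints. They leave payments unrestricted, so their multipliers must form a
flow. Since we confine payments to an interval, there is no flow condition to maintain.
Multipliers for incentive constraints are learned by D\"utting et al.~\cite{DFNPR} when
training neural auctions, and by Zhang et al.~\cite{Zhang23} in extensive-form games. The
factor $\alpha$ survives in our argument because the incentive constraints are
homogeneous, as it does in~\cite{CDW13a}.

\subsubsection{Gradient Methods.}
Our update is the standard stochastic dual subgradient step. Its analysis through a
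squared norm is the drift-plus-penalty argument from queueing theory; see
Neely~\cite{Neely10} and~\cite[Section~II]{Neely14}. We give that argument in full. Kakade,
Kalai and Ligett~\cite{KKL09} earlier combined gradient steps with an approximation oracle
in online linear optimization. We claim none of these tools as new. Our contribution is to
combine them so that the whole theorem of~\cite{CDW13a} reduces to two short calculations.

\section{Preliminaries and notation}\label{sec:notation}

\subsection{MDMDP.}
Bidder $i$ has a finite set of types $T_i\subseteq[0,1]^n$, and $\D_i$ gives type
$s\in T_i$ probability $q_i(s)>0$. Type profiles $t=(t_1,\ldots,t_m)$ are drawn from
$\D=\times_i\D_i$. Put $T=n\sum_i|T_i|$, so that $mn\le T$. All values and probabilities
are rationals whose numerators and denominators have at most $\ell$ bits. An allocation is
a vector $x=(x_1,\ldots,x_m)$ with $x_i\in\{0,1\}^n$, and $\F$ is any set of allocations
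that contains the empty one. A bidder of type $s$ who receives $x_i$ and pays $p$ has
utility $s\cdot x_i-p$.

A mechanism $M$ maps reported types to a random allocation in $\F$ and random payments.
Let $\pi_i(s)\in[0,1]^n$ and $p_i(s)$ be the expected allocation and payment of bidder $i$
when she reports $s$. The expectation is over the other bidders' types, reported
truthfully, and over the internal randomness of $M$. The revenue of $M$, and the
\emph{gain} to type $s$ of bidder $i$ from reporting $r\in T_i$, are
\begin{align}
\Rev(M)&=\sum_{i}\sum_{s\in T_i}q_i(s)\,p_i(s),\label{eq:rev}\\
g_i(s,r)&=\bigl(s\cdot\pi_i(r)-p_i(r)\bigr)-\bigl(s\cdot\pi_i(s)-p_i(s)\bigr).\label{eq:gain}
\end{align}
We write $g(M)$ for the vector of all gains. It has $\sum_i|T_i|^2\le(T/n)^2$ coordinates.
Both $\Rev$ and $g$ are linear in $(\pi,p)$.

The mechanism is \emph{$\epsilon$-BIC} if every gain is at most $\epsilon$, and \emph{BIC}
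if it is $0$-BIC. It is \emph{IR} if $p_i(s)\le s\cdot\pi_i(s)$ for all $i$ and $s$. It is
\emph{ex-post IR} if a truthful bidder has nonnegative utility in every realization.
Finally, $\opt\ge0$ is the supremum of $\Rev(M)$ over BIC and IR mechanisms.

\subsection{The Welfare Algorithm.}
Throughout, $\alpha\in(0,1]$, and $A$ is an algorithm that takes any
$y=(y_1,\ldots,y_m)$ with $y_i\in\mathbb{Q}^n$ and returns an allocation $A(y)\in\F$ with
\begin{equation}\label{eq:approx}
\E\bigl[y\cdot A(y)\bigr]\ \ge\ \alpha\max_{x\in\F}\,y\cdot x .
\end{equation}
Each call uses fresh coins, and $rt_A(b)$ bounds the runtime on inputs of at most $b$ bits.
We count a draw from $\D_i$, or a uniform draw from a range of integers, as an elementary
step. We write $z^+=\max\{z,0\}$, coordinatewise for vectors, and $\|\cdot\|$ for the
Euclidean norm.

\section{The Bid-or-Nothing Auction}\label{sec:auction}

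In this section we turn a vector of multipliers into an auction. The auction need not be
close to truthful. Its one useful property is that its revenue stays above $\alpha\opt$
even after we subtract its gains, weighted by the multipliers.

\begin{definition}\label{def:auction}
Let $\lambda$ assign a rational $\lambda_i(s,r)\ge0$ to every bidder $i$ and all
$s,r\in T_i$. Set
\begin{align*}
a_i(s)&=q_i(s)+\sum_{r\in T_i}\bigl(\lambda_i(r,s)-\lambda_i(s,r)\bigr),\\
w_i(s)&=\sum_{r\in T_i}\bigl(\lambda_i(s,r)\,s-\lambda_i(r,s)\,r\bigr),\\
f_i(s)&=\bigl(a_i(s)^+\,s+w_i(s)\bigr)/q_i(s).
\end{align*}
On reports $t$, the \emph{bid-or-nothing auction} $M_\lambda$ chooses the allocation
$x=A(f_1(t_1),\ldots,f_m(t_m))$. Bidder $i$ pays $t_i\cdot x_i$ if $a_i(t_i)>0$, and
nothing otherwise.
\end{definition}

The scalar $a_i(s)$ and the vector $w_i(s)$ are simply the coefficients of $p_i(s)$ and
$\pi_i(s)$ in the Lagrangian $\Rev-\lambda\cdot g$. For $\lambda=0$ we get the first-price
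auction that allocates by $A$. Every $M_\lambda$ is ex-post IR, with payments in $[0,n]$.
The following lemma is proved in Appendix~\ref{app:auction}.

\begin{lemma}\label{lem:lagrange}
For every $\lambda\ge0$, we have
$\Rev(M_\lambda)-\lambda\cdot g(M_\lambda)\ge\alpha\opt$.
\end{lemma}

\section{Approximately Maximizing Revenue using Simulated Auctions}\label{sec:revenue}

We now mix bid-or-nothing auctions so that the gains from lying nearly vanish. Fix an
accuracy $\delta$ such that $1/\delta$ is a positive integer, and set
\[
\gamma=\frac{\delta}{2T^2},\qquad N=\Bigl(\frac{2T}{\delta}\Bigr)^3 .
\]
Our mechanism $\Mbar$ appears in Figure~\ref{fig:mech}. It does not need to know $\F$,
$\alpha$ or $\opt$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\begin{enumerate}
\item Draw $\tau$ uniformly from $\{0,\ldots,N-1\}$, and set $\lambda^0=0$.
\item For $k=0,\ldots,\tau-1$:
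\begin{enumerate}
\item For each bidder $i$ and type $s\in T_i$, simulate $M_{\lambda^k}$ once, with bidder
$i$ reporting $s$ and the other reports drawn afresh from their priors. Record the
allocation $\hat\pi_i(s)\in\{0,1\}^n$ and the payment $\hat p_i(s)$ of bidder $i$.
\item Compute $\hat g^k$ from $(\hat\pi,\hat p)$ by formula~\eqref{eq:gain}, and set
$\lambda^{k+1}=(\lambda^k+\gamma\hat g^k)^+$.
\end{enumerate}
\item Run $M_{\lambda^\tau}$ on the real reports.
\end{enumerate}
\end{minipage}}
\caption{The mechanism $\Mbar$.}\label{fig:mech}
\end{figure}

Steps 1 and 2 do not look at the real reports. They are internal coin tosses that select
one bid-or-nothing auction. So $\Mbar$ is ex-post IR, and its allocation rule is a
distribution over virtual implementations of $A$.

Why should it work? A lie that keeps paying off makes its counter grow linearly with $k$.
But Lemma~\ref{lem:lagrange} limits how far the expected step can point along $\lambda^k$,
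so the expected norm of $\lambda^k$ grows at most like $\sqrt{k}$.
Appendix~\ref{app:revenue} carries out this calculation, which gives the revenue bound as
well.

\begin{proposition}\label{prop:main}
$\Mbar$ is $\delta$-BIC, and $\Rev(\Mbar)\ge\alpha\opt-\delta$.
\end{proposition}

\section{Runtime}\label{sec:runtime}

Both lemmas of this section are proved in Appendix~\ref{app:runtime}.

\paragraph{Analyzing $\Mbar$.} The counters change only by addition and by truncation at
zero, so they stay short without any rounding.

\begin{lemma}\label{lem:runtime}
An execution of $\Mbar$ makes at most $8T^4/\delta^3$ calls to $A$, on inputs of
$\poly(\ell,T,\log1/\delta)$ bits, and takes $\poly(\ell,T,1/\delta)$ further time.
\end{lemma}

\paragraph{Very Small $\alpha$.} Taking $\delta\le\alpha\epsilon$ gives revenue at least
$\alpha(\opt-\epsilon)$. This finishes the proof when $\alpha$ is an absolute constant, as
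it is in~\cite[Section~3]{CDW13a}. To make the runtime bound independent of $\alpha$
altogether, we observe that a very small $\alpha$ can be matched by an allocation rule
that ignores the reports. Let $A_K$ run $A$ independently $K$ times on its input and keep
an output of largest welfare. If $A$ is deterministic, then $A_K$ has the same output
as $A$.

\begin{lemma}\label{lem:small}
Let $1/\epsilon$ be a positive integer, let $K=2mn/\epsilon$, and suppose
$\alpha\le1/K$. Choose a bidder $i$ and an item $j$ uniformly at random, and allocate
$x=A_K(e_{ij})$, where $e_{ij}$ is the unit vector of the pair $(i,j)$. Charge bidder $i$
the amount $\epsilon\,t_{ij}x_{ij}$, and charge the others nothing. This mechanism is
$\epsilon$-BIC and ex-post IR, and its revenue is at least $\alpha\opt$.
\end{lemma}

\section{Formal Theorem Statements}\label{sec:theorems}

We can now state the main theorem of~\cite{CDW13a}. The original allows the construction
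to fail with probability $\eta$, and its runtime depends on $\log(1/\eta)$. Ours never
fails, so it covers every $\eta>0$. The definition of $\epsilon$-BIC in~\cite{CDW13a}
tolerates gains of $\epsilon v_{\max}$ times a factor that is at least $1$, where
$v_{\max}\le1$ is the largest coordinate of any type. We bound all gains by
$\epsilon v_{\max}$, which satisfies both that definition and ours. Proofs for this
section are in Appendix~\ref{app:theorems}.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$, let $\D=\times_i\D_i$ have finite support in $[0,1]^{nm}$, and let $\F$
be any feasibility constraints. Given black-box access to an algorithm $A$
satisfying~\eqref{eq:approx}, one can construct an ex-post IR mechanism whose gains are all
at most $\epsilon v_{\max}$ and whose expected revenue is at least
$\alpha(\opt-\epsilon)$. Constructing the mechanism and running it both take time
\[
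\poly(\ell,T,1/\epsilon)\cdot rt_A\bigl(\poly(\ell,T,\log1/\epsilon)\bigr),
\]
where the polynomials do not depend on $\alpha$. The allocation rule is a distribution
over virtual implementations of $A$ or, only when $\alpha\le\epsilon/(2mn)$, of $A_K$ with
$K=2mn\lceil1/\epsilon\rceil$.
\end{theorem}

The mechanism $\Mbar$ samples its virtual implementation each time it is run. A seller may
prefer an explicit list of virtual implementations, as in~\cite{CDW13a}, which she can
publish in advance. The mechanism of Lemma~\ref{lem:small} already has this form. For
$\Mbar$ she can halve $\delta$ and sample the list. Only this optional step involves a
failure probability.

\begin{proposition}\label{prop:list}
Let $\eta\in(0,1)$ and $R=\lceil5T^2\delta^{-2}\ln((T^2+1)/\eta)\rceil$. Perform Steps 1
and 2 of Figure~\ref{fig:mech} independently $R$ times. With probability at least
$1-\eta$, the uniform mixture of the $R$ resulting bid-or-nothing auctions is
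$2\delta$-BIC and has revenue at least $\alpha\opt-2\delta$.
\end{proposition}

\appendix

\section{Omitted Proofs from Section~\ref{sec:auction}}\label{app:auction}

\begin{proof}[Proof of Lemma~\ref{lem:lagrange}]
For a mechanism $M$, let $L(M)=\Rev(M)-\lambda\cdot g(M)$. Let
\[
W(M)=\E\Bigl[\sum_i f_i(t_i)\cdot x_i\Bigr]=\sum_{i,s}q_i(s)\,f_i(s)\cdot\pi_i(s)
\]
be its expected virtual welfare, where $t\sim\D$ and $x$ is the allocation that $M$ chooses
on $t$. Collecting coefficients in~\eqref{eq:rev} and~\eqref{eq:gain}, and substituting the
definition of $f_i$, gives
\begin{align*}
L(M)&=\sum_{i,s}\Bigl(a_i(s)\,p_i(s)+w_i(s)\cdot\pi_i(s)\Bigr),\\
W(M)&=\sum_{i,s}\Bigl(a_i(s)^+\,s\cdot\pi_i(s)+w_i(s)\cdot\pi_i(s)\Bigr).
\end{align*}
Hence $L(M_\lambda)=W(M_\lambda)$, by the payment rule of $M_\lambda$. Also $L(M)\le W(M)$
whenever
\begin{equation}\label{eq:interval}
0\le p_i(s)\le s\cdot\pi_i(s)\qquad\text{for all $i$ and $s$.}
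\end{equation}

Now let $M$ be BIC and IR. We may assume that it satisfies~\eqref{eq:interval}. Indeed,
raise all payments of each bidder $i$ by $\min_s\,(s\cdot\pi_i(s)-p_i(s))\ge0$. This keeps
$M$ BIC and IR, does not lower its revenue, and leaves some type $s_0$ of bidder $i$ with
expected utility zero. Then BIC for $s_0$ gives $p_i(s)\ge s_0\cdot\pi_i(s)\ge0$ for every
$s$, and IR gives the upper bound. Therefore
\[
L(M_\lambda)=W(M_\lambda)\ \ge\ \alpha W(M)\ \ge\ \alpha L(M)\ \ge\ \alpha\Rev(M).
\]
The first inequality is~\eqref{eq:approx}, applied on each type profile. The last holds
because $\lambda\ge0$ and $g(M)\le0$. Take the supremum over $M$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:revenue}}\label{app:revenue}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For the analysis, run Step 2 all the way to $\lambda^N$, independently of $\tau$. Given
$\lambda^k$, the recorded pair $(\hat\pi,\hat p)$ has as its mean the pair $(\pi,p)$ of
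$M_{\lambda^k}$. So $\E[\hat g^k\mid\lambda^k]=g(M_{\lambda^k})$, and by linearity
\[
\Rev(\Mbar)=\frac1N\sum_{k=0}^{N-1}\E\,\Rev(M_{\lambda^k}),\qquad
g(\Mbar)=\frac1N\sum_{k=0}^{N-1}\E\,\hat g^k .
\]
The vector $\hat g^k$ has at most $(T/n)^2$ coordinates, each in $[-2n,n]$. Thus
$\gamma^2\|\hat g^k\|^2\le4\gamma^2T^2=2\gamma\delta$. Truncation at zero does not increase
a norm, so
\begin{align*}
\E\|\lambda^{k+1}\|^2-\E\|\lambda^k\|^2
&\le2\gamma\,\E\bigl[\lambda^k\cdot g(M_{\lambda^k})\bigr]+2\gamma\delta\\
&\le2\gamma\bigl(\E\,\Rev(M_{\lambda^k})-\alpha\opt+\delta\bigr),
\end{align*}
where the second line is Lemma~\ref{lem:lagrange}. Summing over $k$ gives
\begin{equation}\label{eq:key}
\E\|\lambda^N\|^2\ \le\ 2\gamma N\bigl(\Rev(\Mbar)-\alpha\opt+\delta\bigr).
\end{equation}

\emph{Revenue.} The left side of~\eqref{eq:key} is nonnegative, so
$\Rev(\Mbar)\ge\alpha\opt-\delta$.

\emph{Incentives.} The bracket in~\eqref{eq:key} is at most $mn+1\le2T$, so
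$\E\|\lambda^N\|\le\sqrt{4\gamma NT}$. Coordinatewise we have
$\lambda^{k+1}\ge\lambda^k+\gamma\hat g^k$, and hence
$\E\,\lambda^N\ge\gamma N\,g(\Mbar)$. Since $\gamma N=4T/\delta^2$, every coordinate of
$g(\Mbar)$ is at most
\[
\frac{\E\|\lambda^N\|}{\gamma N}\ \le\ \sqrt{\frac{4T}{\gamma N}}\ =\ \delta.\qedhere
\]
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:runtime}}\label{app:runtime}

\begin{proof}[Proof of Lemma~\ref{lem:runtime}]
There are fewer than $N$ rounds, each with $\sum_i|T_i|\le T$ calls to $A$, and one final
call. The total is at most $NT=8T^4/\delta^3$. Let $Q\le2^{\ell T}$ be the product of the
denominators of all coordinates of all types. Each coordinate of $\hat g^k$ is an integer
multiple of $1/Q$ and is at most $n$. So each counter equals $\gamma/Q$ times an integer
between $0$ and $nNQ$. By Definition~\ref{def:auction}, the quantities $a_i(s)$, $w_i(s)$
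and $f_i(s)$ then have $\poly(\ell,T,\log1/\delta)$ bits. Each round performs $\poly(T)$
draws and arithmetic operations on such numbers.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
The allocation ignores the reports and all payments lie in $[0,\epsilon]$, so the mechanism
is $\epsilon$-BIC. It is ex-post IR because $\epsilon\le1$ and values are nonnegative. Let
$S$ be the set of pairs $(i,j)$ such that $x_{ij}=1$ for some $x\in\F$. An IR mechanism
earns at most its expected welfare, so $\opt\le\sum_{(i,j)\in S}\E\,t_{ij}$. For
$(i,j)\in S$, \eqref{eq:approx} says that a run of $A$ on $e_{ij}$ has $x_{ij}=1$ with
probability at least $\alpha$. For $A_K$ this probability is at least
$1-e^{-K\alpha}\ge K\alpha/2$, as $K\alpha\le1$. So the revenue is at least
\[
\frac{\epsilon}{mn}\cdot\frac{K\alpha}{2}\sum_{(i,j)\in S}\E\,t_{ij}\ \ge\ \alpha\opt.
\qedhere
\]
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:theorems}}\label{app:theorems}

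\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $v_{\max}=0$, run $A$ and charge nothing. Otherwise we may assume $v_{\max}=1$:
measuring values in units of $v_{\max}$ at most doubles $\ell$, and converting back
multiplies both additive errors by $v_{\max}\le1$. Replace $\epsilon$ by
$1/\lceil1/\epsilon\rceil$, and let $K=2mn/\epsilon$.

If $\alpha>1/K$, use $\Mbar$ with $\delta=\epsilon/K\le\alpha\epsilon$, and apply
Proposition~\ref{prop:main} and Lemma~\ref{lem:runtime}. If $\alpha\le1/K$, use the
mechanism of Lemma~\ref{lem:small}. It makes $K$ calls to $A$, and it allocates by a random
virtual implementation of $A_K$ in which the maps $f_i$ are constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
The revenue of the mixture, and each of its at most $T^2$ gains, is an average of $R$
independent, identically distributed variables. These lie in an interval of length $3T$,
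and their mean is the corresponding quantity for $\Mbar$. By Hoeffding's inequality, such
an average deviates from its mean by more than $\delta$ in a given direction with
probability at most $\exp(-2R\delta^2/(3T)^2)\le\eta/(T^2+1)$. A union bound and
Proposition~\ref{prop:main} complete the proof.
\end{proof}

\end{document}
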